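# WHEN COLLABORATION NEEDS NO EXPLORATION: AN EXACT INFORMATION CONDITION FOR ONLINE CLUSTERING OF BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online clustering of linear bandits, a learner serves many agents and must discover which of them share preferences. Recent work asks for a general condition on the contexts under which choosing arms for their reward already gathers enough information. We determine such a condition exactly. Every context law has a price $\Gamma$: the largest ratio between the regret of acting greedily on a wrong preference vector and the evidence those actions produce against it. With Bernoulli rewards, a greedy algorithm pays at most $\Gamma$ per nat of uncertainty about the population, under arbitrary arrivals and without any cluster gap. No algorithm, however it explores, can guarantee a lower price at even one preference vector. Thus, whenever regret proportional to entropy is achievable, it is achievable without exploration and with the best constant. We then give an exact formula for the asymptotic minimax regret at every entropy rate, valid even when $\Gamma$ is infinite. A special case is the sharp constant $\sqrt{(K-1)/2}$ for realizable $K$-armed contextual bandits. Under Gaussian perturbations of scale $\sigma$, the optimal price is $\widetilde\Theta(\sigma^{-3})$. Finally, we characterize the context laws under which LinUCB accumulates information linearly in every direction, which settles an open problem on local certification.

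## 1 INTRODUCTION

A recommendation platform faces one linear bandit problem per user, and many users have the same preferences. Online clustering of bandits learns these groups during interaction so that their observations can be shared (Gentile et al., 2014; Li et al., 2019). The learner sees feedback only for the arm it selects. Arms with high estimated reward may therefore fail to reveal that an agent has been placed in the wrong group.

One remedy is to select arms uniformly until the groups are known (Li et al., 2025). LC-CLUB (Anonymous, 2027) applies this remedy one agent at a time and thereby removes all conditions on arrival frequencies. That work also shows that the uniform phase can be dropped when contexts carry Gaussian perturbations, because convex scores then preserve information in every direction. For general context laws, its guarantee is exponentially small in the number of arms, and it leaves a general condition open. This is our first question:

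> *For which context laws is reward-oriented selection enough, and how much could an exploring algorithm gain over it?*

We measure a learner against what it does not know. If the list of all agents' preferences belongs to a known set $\Theta$, then $\log|\Theta|$ nats remain to be learned. For $u$ agents and $m$ known cluster centers, this is $u\log m$, and it is far smaller when some clusters are rare. We ask for the least regret per nat that can be guaranteed.

The answer involves only greedy actions. Suppose the learner acts on a vector $v$ while the agent's true vector is $\theta$. It loses $\Delta(v,\theta)$ per round and collects evidence against $v$ at rate $J(v,\theta)$. Let $\Gamma(\theta)$ be the supremum of $\Delta/J$ over $v$. We prove that $\Gamma$ is exactly the optimal price per nat, among all algorithms and for every context law.

Exploration cannot lower the price because of rare agents. To find a rare agent sooner, the learner must explore on every agent who looks typical, and those agents carry almost no entropy. Any guarantee proportional to entropy therefore forces the learner to be nearly greedy on them.

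The price can be infinite, as it is for ordinary multi-armed bandits. This raises the second question:

> *When exploration is needed, what exactly does uncertainty about the population cost?*

**Main contributions.**

- *An exact information condition.* A price per nat is achievable if and only if it is at least $\Gamma$ at every preference vector. One greedy algorithm achieves all such prices without knowing the context law (Theorem 1). For clustering, the resulting cost per agent is $\Gamma$ times the entropy of the cluster proportions, and this coefficient cannot be improved (Corollary 1).
- *The exact regret at every entropy rate.* For every context law, the worst-case minimax regret with $\log|\Theta|\le hT$ is $T\mathcal R(h)+o(T)$, where $\mathcal R$ is defined by a one-round optimization (Theorem 2). The upper bound follows a known method. The matching lower bound is the new part.
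- *Consequences for the settings of LC-CLUB.* Under Gaussian perturbations, the optimal price is $\widetilde\Theta(\sigma^{-3})$ (Theorem 3). For i.i.d. menus, LinUCB with doubled width has linear eigenvalue growth exactly when the optimal arms span the space, with a finite-time rate that needs no gap or margin (Theorem 4).

Optimality here concerns guarantees that hold across population structures. For one fixed structure, such as a few equally large clusters, exploration can still help.

## 2 RELATED WORK

**Online clustering of bandits.** The analyses of Gentile et al. (2014), Li et al. (2019), Wang et al. (2023), Li et al. (2025) and Anonymous (2027) lower-bound the smallest eigenvalue of each agent's design and then separate clusters using a gap $\gamma$. Table 1 lists the most recent guarantees. Theorem 1 uses neither an eigenvalue nor a gap.

Table 1: Regret attributed to clustering. The context conditions are not nested, and the last row assumes Bernoulli rewards.

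| Algorithm | Context condition | Exploration | Regret from clustering |
|---|---|---|---|
| UniCLUB | second moment $\succeq\lambda_xI$ | uniform phase | $\widetilde O(ud/(\gamma^2\lambda_x))$ |
| LC-CLUB-U | second moment $\succeq\lambda_xI$ | uniform phase | $\widetilde O(u/(\gamma^2\lambda_x))$ |
| LC-CLUB-L | Gaussian perturbations | LinUCB | $\widetilde O(u\sqrt d/(\sigma\gamma))$ |
| Greedy-Mix (this paper) | $\Gamma<\infty$ | none | $\Gamma\,u\,\mathrm{Ent}(w)$ |

Here $\mathrm{Ent}(w)\le\log m$ is the entropy of the cluster proportions. The LC-CLUB rates are asymptotic in $T$.

**Greedy algorithms.** Sufficient conditions for greedy learning appear in Kannan et al. (2018), Bastani et al. (2021) and Kim & Oh (2024). Raghavan et al. (2023) compare greedy with every other algorithm under smoothed contexts. The closest characterization is by Slivkins et al. (2025). For finite structures, they show that greedy has sublinear regret exactly when there is no decoy, meaning a wrong model that its own greedy actions cannot refute. In our notation, a decoy has $J=0<\Delta$. Theorem 1 is quantitative, and its lower bound applies to all algorithms. Spanning optimal arms were studied by Hao et al. (2020) and Papini et al. (2021) under gap or margin conditions.

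**Regret and information.** Information-directed sampling (Russo & Van Roy, 2018) and the decision-estimation coefficient (Foster et al., 2021) bound regret through a one-round trade-off and the log-size of the model class. The general lower bounds of Foster et al. (2021) do not contain the log-size factor. For realizable contextual bandits with $N$ models, Agarwal et al. (2012) prove a lower bound of order $\sqrt{KT\log N/\log K}$, and Foster & Rakhlin (2020) attain $O(\sqrt{KT\log N})$. To our knowledge, no earlier lower bound matches the trade-off exactly for every context law.

**Borrowed techniques.** Lemma 1 is the classical bound for Bayesian mixtures (Yang & Barron, 1999). Lemma 3 uses the change of measure of Lai & Robbins (1985). Populations with one exceptional agent resemble the star classes of Foster, Rakhlin, Simchi-Levi & Xu (2021), and the ratio $\Delta/J$ is analogous to capacity per unit cost (Verdú, 1990). The lower bound in Theorem 2 combines random coding, as in channel resolvability (Han & Verdú, 1993), with approachability (Blackwell, 1956).

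## 3 MODEL AND ASSUMPTIONS

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant that may change between lines.

Agent $i\in[u]$ has an unknown preference vector $\theta_i$ in a known set $\mathcal B\subset\mathbb R^d$. We call $\boldsymbol\theta=(\theta_1,\dots,\theta_u)$ the *population*. In round $t$, agent $i_t$ arrives with a menu $\mathcal D_t$ of $K$ vectors in the unit ball. The learner selects $x_t\in\mathcal D_t$ and observes a reward $r_t$. For a menu $\mathcal D$, write

$$\mathrm{reg}_\theta(x)=\max_{y\in\mathcal D}\langle y-x,\theta\rangle,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_{\theta_{i_t}}(x_t).$$

**Assumption 1 (Arrivals and contexts).** A family $\mathcal P$ of menu laws is fixed. In each round, the environment chooses $i_t$ and $P_t\in\mathcal P$ using the history, and then draws $\mathcal D_t\sim P_t$.

The family is arbitrary, and the arms within a menu may be dependent. A single law gives i.i.d. menus. A family of shifted laws gives a smoothed adversary.

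**Assumption 2 (Rewards).** The set $\mathcal B$ is bounded, open and convex. For some $\kappa\in(0,1/4)$, all arms $x$ and all $\theta\in\mathcal B$ satisfy $\langle x,\theta\rangle\in[\kappa,1-\kappa]$. The reward is Bernoulli with mean $\langle x_t,\theta_{i_t}\rangle$.

Section 6 treats sub-Gaussian noise. We write $\mathrm{kl}_x(\theta,v)$ for the Kullback–Leibler divergence between the reward laws of arm $x$ under $\theta$ and under $v$, in that order.

## 4 GREEDY-MIX AND THE EXACT INFORMATION CONDITION

**The price of a context law.** Let $x_v$ be the arm of the menu that maximizes $\langle x,v\rangle$. Ties go to the lexicographically largest vector. Define

$$\Delta_P(v,\theta)=\mathbb E_P[\mathrm{reg}_\theta(x_v)],\qquad J_P(v,\theta)=\mathbb E_P[\mathrm{kl}_{x_v}(\theta,v)],$$

$$\Gamma(\theta)=\sup_{P\in\mathcal P,\ v\in\mathcal B}\frac{\Delta_P(v,\theta)}{J_P(v,\theta)},\tag{1}$$

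where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Algorithm 1: Greedy-Mix**

> **Input:** a prior $\pi_1=\pi$ on populations $\phi\in\mathcal B^u$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Receive $i_t$ and set $v_t=\int\phi_{i_t}\,d\pi_t(\phi)$.
> 2. Select $x_t=x_{v_t}$ and observe $r_t$.
> 3. Set $d\pi_{t+1}(\phi)\propto\langle x_t,\phi_{i_t}\rangle^{r_t}(1-\langle x_t,\phi_{i_t}\rangle)^{1-r_t}\,d\pi_t(\phi)$.

This is the Bayesian greedy rule applied to the whole population. The prior is only a design choice, and our upper bounds hold for each fixed population.

**Definition 1.** A function $c:\mathcal B\to(0,\infty)$ is a *feasible price* if, for every $u$, every $T$ and every finite $\Theta\subset\mathcal B^u$ with $|\Theta|\ge2$, some algorithm guarantees

$$\mathbb E\sum_{t=1}^T\frac{\mathrm{reg}_{\theta_{i_t}}(x_t)}{c(\theta_{i_t})}\le\log|\Theta|\tag{2}$$

for all $\boldsymbol\theta\in\Theta$ and all environments.

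For constant $c$, this says $\mathbb E\,\mathrm{Reg}(T)\le c\log|\Theta|$. A nonconstant price lets an algorithm favor some preference vectors over others.

**Theorem 1 (Exact information condition).** *Under Assumptions 1–2, a price $c$ is feasible if and only if $c(\theta)\ge\Gamma(\theta)$ for every $\theta\in\mathcal B$. Greedy-Mix with the uniform prior on $\Theta$ satisfies (2) for all feasible prices simultaneously.*

The lower bound needs only two clusters with known centers, a known context law and a known arrival sequence.

**Proof sketch.** (i) The mixture collects at most $\log|\Theta|$ nats of evidence against its own estimates, and each nat costs at most $\Gamma$. (ii) For the converse, let all agents have vector $v$, except possibly one with vector $\theta$. If there is no exception, some agent receives regret $O(\log u/u)$. (iii) The algorithm must then stay nearly greedy for $v$ on that agent until it has about $\log u$ nats of contrary evidence. (iv) If that agent is the exception, this takes about $\log u/J$ visits, each costing $\Delta$. Details are in Appendix A.1.

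**Corollary 1 (Online clustering).** *There is a prior, depending only on $u$ and $\mathcal B$, with the following property. If the population has $m$ clusters with centers $\theta^1,\dots,\theta^m$ and proportions $w$, then Greedy-Mix satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le\max_j\Gamma(\theta^j)\Big[u\,\mathrm{Ent}(w)+\frac{md}2\log T+(m+2)\log(u+1)+\frac2\kappa\Big].\tag{3}$$

*Conversely, let $0<g<\Gamma(\theta)$. There are $P\in\mathcal P$ and $v\in\mathcal B$ such that the following holds for all small $q>0$. If each agent independently has vector $\theta$ with probability $q$ and $v$ otherwise, and a fixed arrival sequence gives each at least $\log^2(1/q)$ visits, then every algorithm has expected regret at least $g\,u\,\mathrm{Ent}(q,1-q)$.*

**Comparison with prior guarantees.** The term proportional to $u$ in (3) does not grow with $T$. The algorithm is not given the gap, the number of clusters, the horizon or the context law, and arrivals may be adaptive. Full-rank contexts are not needed, because (1) involves only inner products with arms.

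**Remark 1 (Examples).** The calculations are in Appendix A.2.

(a) If arms are independent and every unit projection of every arm has density at most $\Phi$, then $\Gamma(\theta)\le12K^4\Phi^3/\|\theta\|$.

(b) If arms are i.i.d. uniform on $\{e_1,e_2\}$ and $\mathcal B=(\kappa,1-\kappa)^2$, then $\sup\Gamma\ge(2^K-2)/(2\log3)$. Anonymous (2027) uses this law to exhibit one selector with exponentially small information. By Theorem 1, its price is exponential for every algorithm.

(c) If the menu is always $\{e_1,e_2\}$, with the same $\mathcal B$, then no feasible price exists.

## 5 THE EXACT REGRET WHEN EXPLORATION IS NEEDED

In this section $\mathcal P=\{P\}$, and $\mathcal B$ need not be open or convex. Define the worst-case minimax regret with $H$ nats of uncertainty:

$$V(T,H)=\sup_{u,\ \log|\Theta|\le H}\ \inf_{\text{algorithm}}\ \sup_{\boldsymbol\theta\in\Theta,\ \text{arrivals}}\mathbb E\,\mathrm{Reg}(T).$$

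For a finitely supported distribution $\nu$ on $\mathcal B$ with mean $\bar\nu$, let

$$\mathrm{reg}_\nu(x)=\sum_\theta\nu(\theta)\,\mathrm{reg}_\theta(x),\qquad I_\nu(x)=\sum_\theta\nu(\theta)\,\mathrm{kl}_x(\theta,\bar\nu).$$

These are the regret and the mutual information from serving one agent drawn from $\nu$. Set

$$D_\nu(\lambda)=\mathbb E_P\min_{x\in\mathcal D}\{\mathrm{reg}_\nu(x)-\lambda I_\nu(x)\},\qquad D(\lambda)=\sup_\nu D_\nu(\lambda),$$

$$\mathcal R(h)=\inf_{\lambda\ge0}\{\lambda h+D(\lambda)\}.$$

The function $D$ is a Bayesian form of the decision-estimation coefficient.

**Theorem 2 (Exact minimax regret).** *For all $T$ and $H$, $V(T,H)\le T\mathcal R(H/T)$. For every $h>0$,*

$$\lim_{T\to\infty}\frac{V(T,hT)}T=\mathcal R(h).\tag{4}$$

Under Assumption 2, Theorems 1 and 2 together give $\sup_h\mathcal R(h)/h=\sup_\theta\Gamma(\theta)$. The greedy price is thus the slope of the concave curve $\mathcal R$ at the origin.

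**Proof sketch.** (i) Take $e^{hT}$ candidate clusterings, and let each arriving agent have independent labels under different candidates. (ii) While the true candidate has small likelihood relative to their number, the learner cannot tailor its action to it. Each round then behaves like a fresh draw from $\nu$. (iii) The environment tracks the information released and adjusts $\lambda$, and hence $\nu$, so that the $hT$ nats last until round $T$. Details are in Appendix A.3.

With the fixed menu $\{e_1,\dots,e_K\}$, agents act as contexts and $\Theta$ is an arbitrary class of reward functions. This is the realizable contextual bandit problem.

**Corollary 2 (Sharp constant for $K$ arms).** *For this menu, $K\ge2$ and $\mathcal B=(\kappa,1-\kappa)^K$, we have $V(T,H)\le\sqrt{(K-1)TH/2}$, and*

$$\lim_{h\to0}\lim_{T\to\infty}\frac{V(T,hT)}{T\sqrt h}=\sqrt{\frac{K-1}2}.$$

## 6 GAUSSIAN CONTEXTS AND LOCAL CERTIFICATION

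We now replace Assumption 2 by $r_t=\langle x_t,\theta_{i_t}\rangle+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian.

**The price under Gaussian perturbations.** Let the arms be independent with $x_a\sim\mathcal N(\mu_a,\Sigma)$, without truncation. In each round the environment chooses $\|\mu_a\|\le1$ and $\sigma^2I\preceq\Sigma\preceq I$. *Tempered* Greedy-Mix uses the factor $\exp(-(r_t-\langle x_t,\phi_{i_t}\rangle)^2/4)$ in line 3.

**Theorem 3.** *Let $d,K\ge2$, let all preference vectors have unit norm, and put $\ell=\log(eK/\sigma)$. For every finite $\Theta$, tempered Greedy-Mix with the uniform prior satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le C\ell^{7/2}\sigma^{-3}\log|\Theta|.$$

*If $16\sigma\sqrt\ell\le1$ and the noise is $\mathcal N(0,1)$, every constant feasible price is at least $C^{-1}\ell^{-3/2}\sigma^{-3}$.*

The proof also covers arbitrary context laws whose mean rewards, at any one arm, differ by at most $b$ across $\mathcal B$. With $\mathcal N(0,1)$ noise, Theorem 1 then holds with an extra factor $4+b^2/2$ in its upper bound.

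**A general condition for certification.** Consider one agent with vector $\theta$ and i.i.d. menus in the unit ball. Let $V_n=I+\sum_{t\le n}x_tx_t^\top$, and let $\widehat\theta_n$ be the ridge estimate. Take radii $\beta_t>0$ such that, with probability at least $1-\delta$, $\|\widehat\theta_{t-1}-\theta\|_{V_{t-1}}\le\beta_t$ for all $t$ (Abbasi-Yadkori et al., 2011, Theorem 2). An *optimal rule* is a possibly randomized map from a menu to one of its optimal arms.

**Theorem 4 (Information growth of LinUCB).** *Suppose some optimal rule $y$ has $\mathbb E[yy^\top]\succeq\lambda_*I$ with $\lambda_*>0$. Let $x_t$ maximize $\langle x,\widehat\theta_{t-1}\rangle+2\beta_t\|x\|_{V_{t-1}^{-1}}$. Then, with probability at least $1-2\delta$, for all $n$,*

$$\lambda_{\min}(V_n)\ge\frac{n\lambda_*}{C\,[\,d\log(ed/\lambda_*)+\log(1/\delta)\,]}.\tag{5}$$

*If no such rule exists, every algorithm with expected regret $o(n)$ has $\mathbb E\lambda_{\min}(V_n)=o(n)$.*

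Certification in LC-CLUB requires $\lambda_{\min}(V_n)>16\beta_T^2/\gamma^2$ at a count fixed in advance. Given a lower bound on $\lambda_*$, inequality (5) supplies that count with no uniform phase. This answers the open problem in Appendix B of Anonymous (2027). It also gives a finite-time threshold for uniform-sphere contexts, where that paper's LinUCB result is asymptotic.

## 7 CONCLUSION

For every context law, the best achievable regret per nat of population uncertainty is the greedy ratio $\Gamma$, and an algorithm with no exploration attains it. At positive entropy rates, the one-round trade-off between regret and information gives the exact asymptotic minimax regret. Appendix B discusses what remains open.

## A PROOFS

Let $\mathcal F_t$ contain the history through round $t$ and the learner's random seed.

### A.1 The Exact Information Condition

**Lemma 1 (Total evidence).** *Let $v_t$ be computed as in Algorithm 1, with arms selected by any rule. For every $A\subset\mathcal B^u$ with $\pi(A)>0$,*

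$$\mathbb E\sum_{t\le T}\mathrm{kl}_{x_t}(\theta_{i_t},v_t)\le\log\frac1{\pi(A)}+\sup_{\phi\in A}\mathbb E\sum_{t\le T}\mathrm{kl}_{x_t}(\theta_{i_t},\phi_{i_t}).$$

*Proof.* Let $L(\phi)$ be the product of the probabilities that $\phi$ assigns to the $T$ observed rewards. A Bernoulli probability is affine in its mean. Hence the probabilities assigned by $v_1,\dots,v_T$ have product $\int L\,d\pi$, and the left side equals $\mathbb E\log(L(\boldsymbol\theta)/\int L\,d\pi)$. By Jensen's inequality,

$$\log\int L\,d\pi\ge\log\pi(A)+\int\log L\,d\pi(\cdot\mid A).$$

Taking expectations proves the claim. □

Call $v$ *tie-free* for $P$ if, almost surely, exactly one vector in the menu maximizes $\langle x,v\rangle$.

**Lemma 2 (Removing ties).** *If $0<g<\Gamma(\theta)$, there are $P\in\mathcal P$ and a tie-free $v\in\mathcal B$ with $\Delta_P(v,\theta)>gJ_P(v,\theta)$.*

*Proof.* Choose $P$ and $v$ satisfying the inequality, possibly with ties. For each menu, the vectors that produce a tie lie in finitely many hyperplanes. By Fubini's theorem, Lebesgue-almost every vector is tie-free.

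Choose a tie-free $v_n$ within $n^{-d-1}$ of $v+(n^{-1},\dots,n^{-d})$. It lies in $\mathcal B$ for large $n$. For each menu, the lexicographic convention gives $x_{v_n}=x_v$ for all large $n$. By bounded convergence, $\Delta_P(v_n,\theta)\to\Delta_P(v,\theta)$ and $J_P(v_n,\theta)\to J_P(v,\theta)$. The strict inequality therefore holds for some $v_n$. □

**Lemma 3 (Cost of a rare agent).** *Let $v$ be tie-free for $P$, and let $\Delta_P(v,\theta)>gJ_P(v,\theta)$ with $g>0$. There are $A,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*Let menus be i.i.d. from $P$, and fix an arrival sequence in which agent $j$ has at least $A\log(1/\varepsilon)$ visits. Fix the vectors of all other agents. If an algorithm has expected regret at most $\varepsilon$ on agent $j$ when $\theta_j=v$, then it has expected regret at least $g\log(1/\varepsilon)$ on agent $j$ when $\theta_j=\theta$.*

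*Proof.* Abbreviate $\Delta=\Delta_P(v,\theta)$ and $J=J_P(v,\theta)$. Choose $A$ with $A\Delta>g$ and $AJ<1$. For $\mu>0$, define two nonnegative functions of the menu:

$$Y=\min_x\{\mathrm{reg}_\theta(x)+\mu\,\mathrm{reg}_v(x)\},\qquad Z=\max_x\{\mathrm{kl}_x(\theta,v)-\mu\,\mathrm{reg}_v(x)\}.$$

Since $v$ is tie-free, for almost every menu both extrema are attained at $x_v$ once $\mu$ is large. Dominated convergence gives $\mathbb EY\to\Delta$ and $\mathbb EZ\to J$ as $\mu\to\infty$. Fix $\mu$ and $\beta$ with

$$A\,\mathbb EY>g,\qquad A\,\mathbb EZ<\beta<1.$$

Put $s=\log(1/\varepsilon)$ and $n=\lceil As\rceil$. Index the first $n$ visits of agent $j$ by $k$, with selected arms $x_k$ and i.i.d. menu variables $(Y_k,Z_k)$. Let $N$ be the largest $k\le n$ with $\sum_{l\le k}\mathrm{reg}_v(x_l)\le1$. The event $\{k\le N\}$ is determined before the $k$-th reward. Markov's inequality gives $\mathbb P_v(N<n)\le\varepsilon$.

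Let $\Lambda$ be the log-likelihood ratio of $\theta$ against $v$ on the first $N$ rewards of agent $j$. For $k<n$, the event $\{N=k\}$ is determined when arm $k+1$ is selected. At that moment, the likelihood ratio of the entire history is $e^\Lambda$ on this event. Summing over $k$,

$$\mathbb P_\theta(N<n,\ \Lambda\le\beta s)\le e^{\beta s}\,\mathbb P_v(N<n)\le\varepsilon^{1-\beta}.\tag{6}$$

Under $\mathbb P_\theta$, $\Lambda$ equals $\sum_{k\le N}\mathrm{kl}_{x_k}(\theta,v)$ plus a martingale term of variance $O(n)$. By the definitions of $Z$ and $N$,

$$\sum_{k\le N}\mathrm{kl}_{x_k}(\theta,v)\le\sum_{k\le n}Z_k+\mu.$$

Since $A\,\mathbb EZ<\beta$, Chebyshev's inequality gives $\mathbb P_\theta(\Lambda>\beta s)=O(1/s)$. With (6), $\mathbb P_\theta(N=n)\to1$ as $\varepsilon\to0$, uniformly over algorithms, arrival sequences and the other agents.

On $\{N=n\}$, the regret on agent $j$ is at least $\sum_{k\le n}Y_k-\mu$. Its expectation is therefore at least

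$$n\,\mathbb EY\cdot\mathbb P_\theta(N=n)-\sqrt{n\operatorname{Var}Y}-\mu.$$

This exceeds $gs$ for small $\varepsilon$. □

*Proof of Theorem 1.* Suppose $c\ge\Gamma$. The estimate $v_t$ lies in the convex set $\mathcal B$ and is determined before the menu is drawn. The conditional expected regret of round $t$ is thus

$$\Delta_{P_t}(v_t,\theta_{i_t})\le c(\theta_{i_t})\,J_{P_t}(v_t,\theta_{i_t}).\tag{7}$$

Divide by $c(\theta_{i_t})$, sum, and apply Lemma 1 with $A=\{\boldsymbol\theta\}$. This proves (2).

Conversely, let $c$ be feasible and $0<g<\Gamma(\theta)$. Take $P$ and $v$ from Lemma 2. Let $\Theta$ contain the population in which everyone has vector $v$, together with the $u$ populations in which exactly one agent has $\theta$ instead. Give every agent $\lceil\log^2u\rceil$ visits in a fixed order.

Apply (2) to the first population. Some agent $j$ has expected regret at most $\varepsilon=c(v)\log(u+1)/u$. Now apply Lemma 3 and (2) to the population in which $j$ is the exception. For large $u$,

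$$g\log\frac u{c(v)\log(u+1)}\le c(\theta)\log(u+1).$$

Letting $u\to\infty$ gives $g\le c(\theta)$. □

### A.2 Clustering and Examples

*Proof of Corollary 1.* Construct the prior as follows:

1. Draw $m\ge1$ with probability $1/(m(m+1))$.
2. Draw the vector of cluster sizes uniformly from its at most $(u+1)^m$ possible values.
3. Draw a labeling with those sizes uniformly. There are at most $e^{u\mathrm{Ent}(w)}$ of them.
4. Draw the $m$ centers independently and uniformly from $\mathcal B$.

Let $A$ consist of the populations with the true labeling whose $j$-th center lies in $(1-T^{-1/2})\theta^j+T^{-1/2}\mathcal B$. Each of these sets is contained in $\mathcal B$ and has relative volume $T^{-d/2}$. Since $m\le u$,

$$\log\frac1{\pi(A)}\le u\,\mathrm{Ent}(w)+\frac{md}2\log T+(m+2)\log(u+1).$$

On $A$, every mean reward is within $T^{-1/2}$ of the truth. The Bernoulli divergence is at most $(p-p')^2/(p'(1-p'))$, so the second term in Lemma 1 is at most $2/\kappa$. Arguing as in (7) proves (3).

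For the converse, choose $g<g'<\Gamma(\theta)$, and apply Lemmas 2 and 3 with $g'$ and $\varepsilon=q\log^2(1/q)$. Fix an agent and condition on the other agents' vectors. If its regret under $v$ exceeds $\varepsilon$, its average regret is at least $(1-q)\varepsilon$. Otherwise its average regret is at least $qg'\log(1/\varepsilon)$. Since $\mathrm{Ent}(q,1-q)=(1+o(1))q\log(1/q)$, both exceed $g\,\mathrm{Ent}(q,1-q)$ for small $q$. Sum over agents. □

*Calculations for Remark 1.* (a) Let $h=\theta-v$ and $y_{ab}=\langle x_a-x_b,\theta\rangle$. The greedy regret is at most $2\|h\|$ and, when nonzero, equals some $|y_{ab}|$. Each $y_{ab}$ has density at most $\Phi/\|\theta\|$. Hence

$$\Delta\le\sum_{a<b}\mathbb E\big[|y_{ab}|\mathbf 1\{|y_{ab}|\le2\|h\|\}\big]\le2K^2\Phi\|h\|^2/\|\theta\|.$$

Every unit projection of $x_v$ has density at most $K\Phi$, so its second moment is at least $1/(12K^2\Phi^2)$. Pinsker's inequality gives $J\ge\|h\|^2/(6K^2\Phi^2)$.

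For (b) and (c), take $\theta=(3/4,1/2)$ and $v=(1/4,1/2)$. In (b), $\Delta=(1-2^{1-K})/4$ and $J=2^{-K-1}\log3$. In (c), $\Delta=1/4$ and $J=0$. □

### A.3 The Exact Minimax Regret

Point masses show that $D\ge0$, and $\mathcal R\le D(0)\le1$. As a finite concave function, $\mathcal R$ is continuous on $(0,\infty)$.

**Upper bound.** We follow the estimation-to-decisions argument of Foster et al. (2021). Fix $\lambda\ge0$ and $\varepsilon>0$. Let $S$ be the finite set of preference vectors appearing in $\Theta$, and let $v\in\operatorname{conv}S$. As the randomized selection rule varies, the vector

$$\big(\mathbb E[\mathrm{reg}_\theta(x)-\lambda\,\mathrm{kl}_x(\theta,v)]\big)_{\theta\in S}$$

ranges over a bounded convex set. For every $\nu$ on $S$,

$$\sum_\theta\nu(\theta)\,\mathrm{kl}_x(\theta,v)=I_\nu(x)+\mathrm{kl}_x(\bar\nu,v)\ge I_\nu(x).$$

Thus some rule makes the $\nu$-average of the coordinates at most $D(\lambda)$. By the finite-dimensional minimax theorem, some rule makes every coordinate at most $D(\lambda)+\varepsilon$. The coordinates are uniformly Lipschitz in $v$, so finitely many rules serve all $v$ at an additional cost $\varepsilon$.

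Use the rule for $v_t$, computed from the uniform prior. Lemma 1 gives

$$\mathbb E\,\mathrm{Reg}(T)\le T(D(\lambda)+2\varepsilon)+\lambda H.$$

Optimizing over $\lambda$ and letting $\varepsilon\to0$ proves the upper bound.

**The hard instance.** Fix $0<h'<h$ and $\varepsilon>0$. Constants in $O(\cdot)$ below may depend on these and on the model, but not on $T$ or the algorithm.

Each $D_\nu$ is 1-Lipschitz, because $0\le I_\nu\le\log2$. We can therefore choose a piecewise constant map $\lambda\mapsto\nu(\lambda)$ on $[0,1/h')$, with finitely many values, such that $D_{\nu(\lambda)}(\lambda)\ge D(\lambda)-\varepsilon$. For $\lambda\ge1/h'$, let $\nu(\lambda)$ be a fixed point mass, for which $I_\nu=0$ and $D_\nu=0$. Since $\mathcal R\le1$,

$$D_{\nu(\lambda)}(\lambda)+\lambda h'\ge\mathcal R(h')-\varepsilon\qquad\text{for all }\lambda\ge0.\tag{8}$$

Let $S$ be the finite union of the supports, and put $M=\lfloor e^{hT}\rfloor$. Take $T$ large enough that $M\ge T$. The agents are the maps $f:[M]\to S$. For $k\in[M]$, population $k$ gives agent $f$ the vector $f(k)$. These populations form $\Theta$, so $\log|\Theta|\le hT$.

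The environment starts from $Q_1=0$ and sets

$$\lambda_t=Q_t/\sqrt T,\qquad\nu_t=\nu(\lambda_t),\qquad I_t=I_{\nu_t}(x_t),\qquad Q_{t+1}=(Q_t+I_t-h')_+.$$

The arriving agent $f_t$ has coordinates drawn independently from $\nu_t$. This arrival rule does not depend on $k$. Let $\mathbb P_k$ be the law of the interaction under population $k$.

**Lemma 4 (Pacing).** *On every path, $\sum_{t\le T}I_t\le h'T+O(\sqrt T)$. For every $k$,*

$$\mathbb E_k\sum_{t\le T}\mathrm{reg}_{\nu_t}(x_t)\ge T(\mathcal R(h')-\varepsilon)-O(\sqrt T).$$

*Proof.* If $Q_t\ge\sqrt T/h'$, then $I_t=0$. Hence $Q_t\le\sqrt T/h'+1$ always. The first claim follows from $\sum_t(I_t-h')\le Q_{T+1}$.

Next, $Q_{t+1}^2\le Q_t^2+2Q_t(I_t-h')+(1+h')^2$. Summing gives

$$\sum_{t\le T}\lambda_t(I_t-h')\ge-\tfrac12(1+h')^2\sqrt T.$$

The menu is independent of $\mathcal F_{t-1}$. Whatever arm is selected, (8) therefore gives

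$$\mathbb E_k[\mathrm{reg}_{\nu_t}(x_t)-\lambda_t(I_t-h')\mid\mathcal F_{t-1}]\ge\mathcal R(h')-\varepsilon.$$

Sum over $t$ and add the preceding inequality. □

Lemma 4 concerns averages over $\nu_t$. To pass to the actual vector $f_t(k)$, introduce a reference law $\mathbb P_0$. It has the same arrival rule and learner, but $r_t$ is Bernoulli with mean $\langle x_t,\bar\nu_t\rangle$. Let $L_t(k)$ be the likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ on $\mathcal F_t$, and let

$$\tau_k=\inf\{t\le T:L_t(k)>M/T\},\qquad\inf\emptyset=\infty.$$

**Lemma 5 (Decoupling).** *Let $\psi_t:S\to[0,B]$ be a random function, not depending on $k$, that is determined before $r_t$. Define*

$$b_t(k)=\mathbb E\Big[\psi_t(f_t(k))-\sum_\theta\nu_t(\theta)\psi_t(\theta)\ \Big|\ \mathcal F_{t-1}\Big].$$

*Then*

$$\frac1M\sum_k\mathbb E_k\big[\mathbf 1\{t\le\tau_k\}\,|b_t(k)|\big]\le\frac{B|S|}{\sqrt T}.$$

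*Proof.* Given $\mathcal F_{t-1}$, the law of $(f_t,\mathcal D_t,x_t)$ is the same under $\mathbb P_0,\dots,\mathbb P_M$, so $b_t(k)$ is unambiguous. Put $w_k=\mathbf 1\{t\le\tau_k\}L_{t-1}(k)/M$. The left side of the claim equals $\mathbb E_0\sum_kw_k|b_t(k)|$. Since $w_k\le1/T$ and $\mathbb E_0\sum_kw_k\le1$, we have $\mathbb E_0\|w\|_2\le T^{-1/2}$.

The weights $w_k$ and the signs $s_k$ of $b_t(k)$ are $\mathcal F_{t-1}$-measurable. Therefore

$$\sum_kw_k|b_t(k)|=\sum_{\theta\in S}\mathbb E\Big[\psi_t(\theta)\sum_ks_kw_k\big(\mathbf 1\{f_t(k)=\theta\}-\nu_t(\theta)\big)\ \Big|\ \mathcal F_{t-1}\Big].$$

The inner sum has conditionally independent centered terms, so its conditional second moment is at most $\|w\|_2^2$. By Cauchy–Schwarz, the right side is at most $B|S|\,\|w\|_2$. Take expectations under $\mathbb P_0$. □

*Proof of the lower bound in Theorem 2.* First apply Lemma 5 with the bounded function $\psi_t(\theta)=\mathrm{kl}_{x_t}(\theta,\bar\nu_t)$, whose $\nu_t$-average is $I_t$. Under $\mathbb P_k$, the variables

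$$\xi_t(k)=\log\frac{L_t(k)}{L_{t-1}(k)}-I_t-b_t(k)$$

are bounded martingale differences. By Lemma 4 and $I_t\ge0$,

$$\log L_{\tau_k\wedge T}(k)\le h'T+O(\sqrt T)+\sum_{t\le\tau_k\wedge T}|b_t(k)|+\Big|\sum_{t\le\tau_k\wedge T}\xi_t(k)\Big|.$$

Averaged over $k$, the last two terms have expectation $O(\sqrt T)$. On $\{\tau_k\le T\}$, the left side exceeds $hT-O(\log T)$. Since $h>h'$, Markov's inequality gives

$$\frac1M\sum_k\mathbb P_k(\tau_k\le T)=O(T^{-1/2}).\tag{9}$$

Now apply Lemma 5 with $\psi_t(\theta)=\mathrm{reg}_\theta(x_t)\in[0,1]$. Using (9) and then Lemma 4,

$$\begin{aligned}\frac1M\sum_k\mathbb E_k\mathrm{Reg}(T)&\ge\frac1M\sum_k\mathbb E_k\sum_{t\le\tau_k\wedge T}\mathrm{reg}_{\nu_t}(x_t)-O(\sqrt T)\\&\ge\frac1M\sum_k\mathbb E_k\sum_{t\le T}\mathrm{reg}_{\nu_t}(x_t)-O(\sqrt T)\\&\ge T(\mathcal R(h')-\varepsilon)-O(\sqrt T).\end{aligned}$$

Let $T\to\infty$, then $\varepsilon\to0$ and $h'\to h$. □

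*Proof of Corollary 2.* Fix $\lambda>0$ and $\nu$, and write $v=\bar\nu$. Following inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), take $p_a=1/(8\lambda(\zeta-v_a))$, with $\zeta>\max_av_a$ chosen so that $\sum_ap_a=1$. For any $\theta$ and any arm $j$, maximizing the quadratic in each coordinate gives

$$\theta_j-\langle p,\theta\rangle-2\lambda\sum_ap_a(\theta_a-v_a)^2\le v_j-\langle p,v\rangle+\frac{1/p_j-1}{8\lambda}=\frac{K-1}{8\lambda}.$$

The equality holds because $v_a+1/(8\lambda p_a)$ is constant in $a$ and so equals its $p$-average. Take $j$ optimal for $\theta$, apply Pinsker's inequality, and average over $\nu$. This gives $D(\lambda)\le(K-1)/(8\lambda)$, and hence $\mathcal R(h)\le\sqrt{(K-1)h/2}$.

Conversely, let $\nu$ be uniform on the vectors $\frac12\mathbf 1+\delta(e_j-\mathbf 1/K)$, $j\in[K]$. Every arm has

$$\mathrm{reg}_\nu=\delta\,\frac{K-1}K,\qquad I_\nu=(2+o(1))\,\delta^2\,\frac{K-1}{K^2}\quad(\delta\to0).$$

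For small $h$, choose $\delta$ so that $I_\nu=h$. Then $\lambda h+D(\lambda)\ge\mathrm{reg}_\nu$ for every $\lambda$, so $\mathcal R(h)\ge(1-o(1))\sqrt{(K-1)h/2}$. Apply Theorem 2. □

### A.4 Gaussian Perturbations

**Lemma 6 (Tempered mixture).** *Suppose $\mathbb E\langle x_v,h\rangle^4\le b^2\,\mathbb E\langle x_v,h\rangle^2$ for every menu law, every $v$, and every difference $h$ of two preference vectors. Then tempered Greedy-Mix with the uniform prior satisfies*

$$\mathbb E\sum_{t\le T}\langle x_t,v_t-\theta_{i_t}\rangle^2\le(8+b^2)\log|\Theta|.$$

*Proof.* Let $\delta_t(\phi)=\langle x_t,\phi_{i_t}-\theta_{i_t}\rangle$ and

$$W_t=\frac1{|\Theta|}\sum_\phi\exp\sum_{s\le t}\Big(\frac{\delta_s(\phi)\eta_s}2-\frac{\delta_s(\phi)^2}4\Big).$$

Then $W_0=1$ and $W_T\ge1/|\Theta|$, and $\pi_t$ is proportional to the summands of $W_{t-1}$. Let $\mathbb E_t$ condition on everything before the $t$-th menu. By Jensen's inequality, sub-Gaussianity and $\log y\le y-1$,

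$$-\mathbb E_t\log\frac{W_t}{W_{t-1}}\ge\sum_\phi\pi_t(\phi)\,\mathbb E_t\big[1-e^{-\delta_t(\phi)^2/8}\big].$$

The inequality $1-e^{-y}\ge y/(1+y)$ and Cauchy–Schwarz give

$$\mathbb E_t[1-e^{-\delta^2/8}]\ge\mathbb E_t\frac{\delta^2}{8+\delta^2}\ge\frac{(\mathbb E_t\delta^2)^2}{8\mathbb E_t\delta^2+\mathbb E_t\delta^4}\ge\frac{\mathbb E_t\delta^2}{8+b^2}.$$

Finally, $\sum_\phi\pi_t(\phi)\delta_t(\phi)^2\ge\langle x_t,v_t-\theta_{i_t}\rangle^2$. Sum over $t$. □

With $\mathcal N(0,1)$ noise, $\mathrm{kl}_x(\theta,v)=\langle x,\theta-v\rangle^2/2$. Lemma 3 holds unchanged whenever arms have finite fourth moments, since its proof needs only dominated convergence and finite variances. Together with Lemma 6, this proves the statement following Theorem 3.

*Proof of Theorem 3.* **Information.** Theorem 2 of Anonymous (2027) states that, in this context model, the maximizer of a finite convex score has covariance at least $\Sigma/(256\log(2eK))$. Thus

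$$\mathbb E\langle x_v,h\rangle^2\ge\alpha\|h\|^2,\qquad\alpha=\frac{\sigma^2}{256\log(2eK)}.\tag{10}$$

For $v\ne0$ there are almost surely no ties. For $v=0$, our tie rule almost surely agrees with the linear score $e_1$.

**Moments.** We have $|\langle x_v,h\rangle|\le\|h\|(1+G)$, where $G$ is a maximum of $K$ absolute standard normals. Choose $B=C\sqrt\ell$ so that $\mathbb E[(1+G)^4\mathbf 1\{1+G>B\}]\le\alpha$. For $\|h\|\le2$, splitting on this event and using (10) gives

$$\mathbb E\langle x_v,h\rangle^4\le4(B^2+1)\,\mathbb E\langle x_v,h\rangle^2.$$

So Lemma 6 applies with $b^2\le C\ell$.

**Regret.** For unit $\theta$ and $h=\theta-v$, we claim

$$\Delta(v,\theta)\le C\ell^{3/2}\|h\|^2/\sigma.\tag{11}$$

Write $z_a=\langle x_a,h\rangle$. If $\|h\|>1/2$, the claim follows from $\Delta\le2\mathbb E\max_a|z_a|\le C\sqrt\ell\,\|h\|$.

Otherwise we bound a smoothed Hessian, in the manner of Abernethy et al. (2014). Let

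$$F_\beta(w)=\beta^{-1}\,\mathbb E\log\sum_ae^{\beta\langle x_a,w\rangle},$$

with softmax weights $p_a$. For $w$ on the segment from $v$ to $\theta$, put $s=\|w\|_\Sigma\ge\sigma/2$. Write $\langle x_a,w\rangle=\langle\mu_a,w\rangle+sg_a$ with independent standard normals $g_a$. Then $z_a$ equals $\rho g_a$ plus a variable independent of $g$, where $|\rho|\le\|h\|$. Also $\partial p_a/\partial g_a=\beta sp_a(1-p_a)$. Gaussian integration by parts gives

$$\begin{aligned}h^\top\nabla^2F_\beta(w)h&=\beta\,\mathbb E\sum_{a<b}p_ap_b(z_a-z_b)^2\le2\beta\,\mathbb E\sum_ap_a(1-p_a)z_a^2\\&=\frac2s\,\mathbb E\sum_ap_a(g_az_a^2-2\rho z_a)\le C\ell^{3/2}\|h\|^2/\sigma.\end{aligned}$$

As $\beta\to\infty$, the Taylor remainder $F_\beta(\theta)-F_\beta(v)-\langle\nabla F_\beta(v),h\rangle$ tends to $\Delta(v,\theta)$. This proves (11). Combining (10), (11) and Lemma 6 proves the upper bound.

**Lower bound.** Put $a=4\sigma\sqrt\ell\le1/4$ and $\Sigma=\sigma^2I$. Take

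$$v=e_1,\qquad\theta=\sqrt{1-16a^2}\,e_1+4a\,e_2,\qquad\mu_1=-ae_1+e_2/2,$$

and let the other centers be zero. The vector $v$ is tie-free. It selects arm 1 with probability $p\le e^{-a^2/(4\sigma^2)}\le\min\{\sigma^2,1/4\}$. Since $\langle\mu_1,\theta\rangle\ge a$ and $\|\theta-v\|^2\le32a^2$,

$$\Delta\ge(1-p)a-\sigma\sqrt{2\log K}\ge a/3,\qquad J\le32a^2(p+\sigma^2\mathbb EG^2)\le Ca^2\sigma^2\ell.$$

Thus $\Delta/J\ge C^{-1}\ell^{-3/2}\sigma^{-3}$. The converse argument of Theorem 1, applied to this pair, completes the proof. □

### A.5 Information Growth of LinUCB

*Proof of Theorem 4.* Let $y_t$ be the arm that the optimal rule chooses from $\mathcal D_t$. On the confidence event, comparing the indices of $y_t$ and $x_t$ gives

$$\langle y_t,\theta\rangle+\beta_t\|y_t\|_{V_{t-1}^{-1}}\le\langle x_t,\theta\rangle+3\beta_t\|x_t\|_{V_{t-1}^{-1}}.$$

Since $y_t$ is optimal,

$$\|y_t\|_{V_{t-1}^{-1}}\le3\|x_t\|_{V_{t-1}^{-1}}.\tag{12}$$

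The $y_t$ are i.i.d. in the unit ball. By the matrix Chernoff bound (Tropp, 2012, Corollary 5.2), the inequality $\sum_{t=n+1}^{2n}y_ty_t^\top\succeq(n\lambda_*/2)I$ fails with probability at most $de^{-n\lambda_*/8}$. Put $n_0=\lceil(8/\lambda_*)\log(2d/\delta)\rceil$. With probability at least $1-\delta$, the inequality holds for all $n=2^kn_0$, $k\ge0$.

Work on both events, and let $z_n=3n/\lambda_{\min}(V_n)$. The matrix determinant lemma and $r\le2\log(1+r)$ on $[0,1]$ give $\|x_t\|^2_{V_{t-1}^{-1}}\le2\log(\det V_t/\det V_{t-1})$. For $n=2^kn_0$, inequality (12) and $V_{2n}\preceq3nI$ then yield

$$\frac{\lambda_*z_{2n}}{12}=\frac{n\lambda_*}{2\lambda_{\min}(V_{2n})}\le\sum_{t=n+1}^{2n}\|y_t\|^2_{V_{2n}^{-1}}\le18\log\frac{\det V_{2n}}{\det V_n}\le18d\log z_n.$$

So $z_{2n}\le a\log z_n$ with $a=216d/\lambda_*$. The number $Z=\max\{3n_0,2a\log a\}$ satisfies $z_{n_0}\le Z$ and $a\log Z\le Z$. By induction, $z_n\le Z$ at every $n=2^kn_0$. Monotonicity of $V_n$, together with $V_n\succeq I$ for $n<n_0$, gives $\lambda_{\min}(V_n)\ge n/Z$ for all $n$. This is (5).

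For the converse, the rule that is uniform over optimal arms has a singular second moment. Hence some unit vector $z$ is almost surely orthogonal to all optimal arms. For every $\mu>0$,

$$\mathbb E\lambda_{\min}(V_n)\le1+\mu\,\mathbb E\,\mathrm{Reg}(n)+n\,\mathbb E\max_{x\in\mathcal D}\{\langle x,z\rangle^2-\mu\,\mathrm{reg}_\theta(x)\}.$$

The last expectation tends to zero as $\mu\to\infty$, by bounded convergence. Divide by $n$, let $n\to\infty$, and then let $\mu\to\infty$. □

## B LIMITATIONS AND FUTURE DIRECTIONS

**Computation.** Greedy-Mix averages over populations and is not polynomial-time for the clustering prior. Theorems 1–3 are statistical results. We do not know whether an efficient algorithm can attain the coefficient in (3).

**Fixed structures.** The coefficient $\Gamma$ is approached when one cluster is rare. For a balanced population, a flat exploration cost per agent can be smaller than $\Gamma\,\mathrm{Ent}(w)$. We also do not claim that the coefficient of $\log T$ in (3) is optimal.

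**Scope of the exact formula.** The lower bound in Theorem 2 uses adaptive arrivals and very many agents, and it takes $\log|\Theta|$ proportional to $T$. The exact value under oblivious arrivals remains open.

**Other rewards.** The exact constant in Theorem 1 relies on a mixture of Bernoulli laws being Bernoulli. For Gaussian rewards, we obtain the price only up to the factor stated in Section 6.
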